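# The Cost of SAT Encodings for Guarded Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed ontology and query, entailment in a description logic such as $\mathcal{ALCHI}$ can be encoded into propositional logic in polynomial time. We determine what governs the degree of this polynomial. We consider Boolean unions of conjunctive queries under ontologies in $\mathcal{ALCHI}$ or in the guarded negation fragment without equality and constants. Every such query has a computable normal form built from ordinary joins, each of which reduces back to the query in linear time. We apply this in three case studies.

The first concerns encodings that ground function-free clauses, with arbitrary auxiliary predicates, negation, equality and order. If clauses may use at least two variables, and at least as many as the arity of the data, then the number of variables needed is exactly the semantic treewidth plus one. This holds without complexity assumptions, and an optimal encoding is computable.

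The second concerns arbitrary reductions to UNSAT. Their optimal exponent is that of the hardest join in the normal form. Unless W[1] ⊆ para-co-NP, a recursively enumerable class of queries of bounded arity is in para-co-NP exactly when its semantic treewidth is bounded.

The third concerns reductions to SAT. Unless NP = co-NP, a class of $\mathcal{ALCHI}$ queries is in para-NP exactly when all its members have polynomial-time data complexity.

## Introduction

De Haan (2018) proposed to study description logic reasoning with parameterized classes beyond FPT. Membership in para-NP or para-co-NP is then a positive result, because it yields a fixed-parameter tractable encoding for a SAT solver. He also observed that data complexity can conceal an exponent that grows with the query. Together, these points raise a question. Query entailment in $\mathcal{ALCHI}$ has co-NP data complexity, so each ontology-mediated query (OMQ) has a polynomial encoding. Which exponent does this conceal, and when can it be kept constant?

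The closest earlier results concern fixed-parameter tractability. Assuming FPT ≠ W[1], Grohe (2007) characterized the tractable classes of conjunctive queries of bounded arity by their treewidth up to equivalence. Such characterizations were extended to $\mathcal{ELHI}_\bot$ (Barceló et al. 2019) and to guarded existential rules (Barceló et al. 2020; Feier 2022). Without ontologies, treewidth up to equivalence also determines the number of first-order variables that a query needs (Dalmau, Kolaitis, and Vardi 2002; Bova and Chen 2019).

These ontology languages are all Horn. Lower bounds in the style of Grohe start from a suitably minimal database that entails the query, and plant a hard problem in it. With disjunction, minimality says little. Non-3-colourability has minimal databases of unbounded treewidth, yet two variables per clause suffice to encode it.

We show how to find the part of a database in which a hard problem can be planted (Theorem 6). For Boolean queries under $\mathcal{ALCHI}$ or guarded negation ontologies, this gives the following results.

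1. For $k$ at least two and at least the data arity, function-free clauses with $k$ variables can encode an OMQ exactly when its semantic treewidth is below $k$ (Theorem 10). The lower bound is unconditional and allows arbitrary auxiliary predicates.
2. The best exponent of any reduction to UNSAT is the largest such exponent among finitely many computable joins (Theorem 13). For recursively enumerable classes of bounded arity, bounded semantic treewidth gives membership in para-co-NP, and unbounded semantic treewidth gives W[1]-hardness (Theorem 14).

A separate argument handles the opposite polarity.

3. Unless NP = co-NP, a class of $\mathcal{ALCHI}$ queries is in para-NP exactly when each member has polynomial-time data complexity, whatever its treewidth (Theorem 19).

**Outline.** We first fix our notions and prove the normal form. The three case studies follow, each ending with a table of its results. We close with open questions.

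## Parameterized Complexity and Ontology-Mediated Queries

**Para-NP and para-co-NP.** A parameterized problem is in para-NP if a nondeterministic algorithm solves it in time $f(k)n^{O(1)}$ for a computable $f$. Equivalently, it fpt-reduces to SAT. It is in para-co-NP if it fpt-reduces to UNSAT. Clique is W[1]-complete, so W[1] ⊆ para-co-NP would mean that the absence of a $k$-clique has certificates checkable in fpt-time. See Flum and Grohe (2006) for background. Running times refer to random access machines with logarithmic word size.

**Databases.** A signature $\Sigma$ is a finite set of relation symbols of positive arity. Throughout, $r$ denotes the maximum of $2$ and the arities in $\Sigma$. A *database* $D$ consists of a nonempty finite set $\mathrm{el}(D)$ of elements and a set of facts $R(\bar a)$. Its size is the number of elements plus the number of facts. ABoxes are databases with arities at most two.

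We write $\mathrm{el}(f)$ for the set of elements of a fact $f$. A nonempty set is *guarded* if it is contained in $\mathrm{el}(f)$ for some fact $f$. Homomorphisms map guarded sets to guarded sets. The *Gaifman graph* of $D$ has the guarded pairs as edges, and $\mathrm{tw}(D)$ is its treewidth.

**Queries.** An *OMQ* is a triple $Q=(\mathcal T,\Sigma,q)$, where $q$ is a union of Boolean conjunctive queries (CQs). The ontology $\mathcal T$ is one of the following:

- an $\mathcal{ALCHI}$ TBox, that is, an $\mathcal{ALC}$ TBox with inverse roles and role inclusions, in which case $\Sigma$ consists of concept and role names;
- a sentence of the guarded negation fragment without equality and constants.

For a $\Sigma$-database $D$, we write $D\models Q$ if $q$ holds in all models of $\mathcal T$ and $D$. Two queries are *equivalent* if they agree on all $\Sigma$-databases. For a class $\mathcal Q$, the problem $\mathrm{Eval}(\mathcal Q)$ asks whether $D\models Q$, given $D$ and an OMQ $Q$ promised to be in $\mathcal Q$. The parameter is $|Q|$.

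**Programs.** A *program* $\Pi$ consists of nonempty finite sets of element colours and fact colours, and a finite set of *patterns*. A pattern is a database whose elements and facts are coloured. Homomorphisms between coloured databases must preserve colours.

A colouring $\chi$ of $D$ is *safe* if no pattern maps to $(D,\chi)$. We write $D\models\Pi$ if $D$ has no safe colouring. A program is *monadic* if it has only one fact colour.

A colouring $\chi$ of $D$ pulls back along a homomorphism $\psi\colon F\to D$ to a colouring $\chi\psi$ of $F$. Safe colourings pull back to safe colourings, so $F\models\Pi$ implies $D\models\Pi$.

Programs are the complements of the forbidden pattern problems of Madelaine (2009), or equivalently of sentences of the logic GMSNP. Monadic programs correspond to MMSNP.

**Proposition 1** (Bienvenu et al. 2014). *From an OMQ one can compute an equivalent program. For $\mathcal{ALCHI}$, the program is monadic.*

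**Proposition 2** (Barsukov, Pinsker, and Rydval 2025). *Given programs $\Pi$ and $\Pi'$, it is decidable whether $D\models\Pi$ implies $D\models\Pi'$ for all $D$.*

The *semantic treewidth* $\mathrm{sw}(Q)$ is the least $w\ge r-1$ such that $Q$ is equivalent to a program whose patterns have treewidth at most $w$. Corollary 11 shows that for $\mathcal{ALCHI}$ this is the usual notion, defined through equivalent OMQs.

## The Joins Inside a Query

For a database $P$, an instance of $\mathrm{Join}(P)$ consists of a nonempty set $V$ and, for each fact $f$ of $P$, a list $L_f$ of functions $\mathrm{el}(f)\to V$. The question is whether some $g\colon\mathrm{el}(P)\to V$ restricts to a member of $L_f$ for every $f$. This is the evaluation of $P$ as a CQ in which each atom has its own relation.

Fix a program $\Pi$ whose patterns have at most $m$ elements. A set $U$ of at most $m$ elements of a coloured database is *bad* if some pattern maps to the database with all elements landing in $U$. A colouring is safe exactly when there is no bad set, and homomorphic images of bad sets are bad.

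Let $\psi\colon F\to D$ be a homomorphism and let $U\subseteq\mathrm{el}(D)$. A *section of $U$ along $\psi$* is a map $\sigma\colon U\to\mathrm{el}(F)$ with $\psi\sigma=\mathrm{id}_U$ that sends the subsets of $U$ guarded in $D$ to guarded sets of $F$.

A *frame* is a tuple $(D,U,E,\pi)$ in which $U\subseteq\mathrm{el}(D)$, $\pi\colon E\to D$ is a homomorphism, $E\models\Pi$, and the following holds:

> (†) Whenever $F\models\Pi$ and $\varphi\colon F\to E$ is a homomorphism, $U$ has a section along $\pi\varphi$.

**Lemma 3.** *Let $\mathcal P$ be a set of coloured databases. Call $(D,\chi)$ a witness if $D\models\Pi$ and no member of $\mathcal P$ maps to $(D,\chi)$. If a witness exists, then there are a witness $(D,\chi)$ and a frame $(D,U,E,\pi)$ such that $U$ is bad in $(D,\chi)$.*

*Proof.* Define the rank of a bad set $U$ as $2^m|U|-\gamma(U)$, where $\gamma(U)<2^m$ is the number of its guarded subsets. Under a homomorphism $\psi$, the rank of $\psi(U)$ is at most that of $U$. If the ranks are equal, then $\psi$ is injective on $U$ and induces a bijection between the guarded subsets. In that case its inverse is a section of $\psi(U)$.

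Every witness has a bad set, and only finitely many ranks are possible. Choose a witness $(D,\chi)$ for which the least rank $\rho$ of a bad set is as large as possible. For $\psi\colon F\to D$, let $\Lambda(\psi)$ be the family of bad sets of $(D,\chi)$ that have a section along $\psi$.

If $F\models\Pi$, then $\Lambda(\psi)\neq\emptyset$. Indeed, $(F,\chi\psi)$ is a witness, so it has a bad set of rank at most $\rho$. The image of this set is bad, so it has rank at least $\rho$. The ranks are therefore equal, and the image has a section.

Among all $\pi\colon E\to D$ with $E\models\Pi$, choose one for which $\Lambda(\pi)$ is minimal under inclusion, and pick $U\in\Lambda(\pi)$. Let $\varphi\colon F\to E$ with $F\models\Pi$. Composing sections with $\varphi$ shows that $\Lambda(\pi\varphi)\subseteq\Lambda(\pi)$. By minimality, the two families coincide. This proves (†). ∎

**Lemma 4.** *It is decidable whether a tuple is a frame.*

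*Proof.* Only (†) needs an argument. Add a unary symbol, called a label, for each element of $E$. Consider a database $G$ in which no element has two labels. Let $F_G$ consist of the labelled elements and those $\Sigma$-facts on them whose labels form a fact of $E$. The labels define a homomorphism $F_G\to E$, and every homomorphism into $E$ arises in this way.

Define a program $\Pi'$ as follows. For each pattern $P$ of $\Pi$ and each homomorphism from the uncoloured $P$ to $E$, label the elements of $P$ by their images, and colour the new facts in all possible ways. Then $G\models\Pi'$ if and only if $F_G$ is nonempty and $F_G\models\Pi$.

The property "some element has two labels, or $U$ has a section in $F_G$" is a union of CQs, and hence a program. Condition (†) says that $\Pi'$ implies it. Apply Proposition 2. ∎

A frame lets us plant constraints on $U$, by a variant of the product construction of Grohe (2007). A *complex* on $U$ consists of a nonempty finite value set $V$ and a nonempty set $X$ of partial functions from $U$ to $V$ that is closed under restriction. Its members are called *cells*.

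For a tuple $\bar a$ of elements of $E$, put $B(\bar a)=\pi(\bar a)\cap U$. The database $E[X]$ has the elements $(a,v)$ for $\pi(a)\in U$ and $v\in V$, and the elements $(a,*)$ for $\pi(a)\notin U$. For a function $s$, put
$$a^s=\begin{cases}(a,s(\pi(a)))&\text{if }\pi(a)\in\mathrm{dom}(s),\\ (a,*)&\text{if }\pi(a)\notin U.\end{cases}$$
The facts of $E[X]$ are all $R(\bar a^s)$ such that $R(\bar a)$ is a fact of $E$ and $s$ is a cell with domain $B(\bar a)$. The first projection is a homomorphism $E[X]\to E$.

**Lemma 5.** *For every frame and complex, $E[X]\models\Pi$ if and only if some $g\colon U\to V$ restricts to a cell on every guarded subset of $U$.*

*Proof.* Given $g$, the map $a\mapsto a^g$ is a homomorphism $E\to E[X]$, because $B(\bar a)$ is empty or guarded for every fact $R(\bar a)$ of $E$. Hence $E[X]\models\Pi$.

Conversely, if $E[X]\models\Pi$, then (†) gives a section $u\mapsto(a_u,g(u))$. It maps each guarded $e\subseteq U$ into some fact $R(\bar a^s)$. Then $g|_e=s|_e$, which is a cell. ∎

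The *graph of a frame* is the subgraph of the Gaifman graph of $D$ induced on $U$.

**Theorem 6.** *From a program $\Pi$ one can compute an equivalent program $\Pi^*$ with the same colours. For each pattern $P$ of $\Pi^*$, one can also compute*

1. *a frame whose graph $H$ satisfies $\mathrm{tw}(P)\le\max(\mathrm{tw}(H),r-1)$, and*
2. *a linear-time many-one reduction from $\mathrm{Join}(P)$ to the evaluation of $\Pi$.*

*Proof.* A *candidate* is a coloured database with at most $m+r2^m$ elements that has a bad set. There are finitely many candidates up to isomorphism. We grow a set $\mathcal P$ of candidates, starting from $\emptyset$, until the program with pattern set $\mathcal P$ is equivalent to $\Pi$. Equivalence is decidable by Proposition 2.

Colourings that are safe for $\Pi$ avoid all candidates. So if equivalence fails, there is a witness. By Lemmas 3 and 4, exhaustive search finds a witness $(D,\chi)$ and a frame $(D,U,E,\pi)$ with $U$ bad.

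Let $e_1,\dots,e_t$ be the maximal guarded subsets of $U$, and choose facts $f_i$ of $D$ with $\mathrm{el}(f_i)\cap U=e_i$. Let $P$ consist of the subdatabase induced on $U$ and a copy $f_i'$ of each $f_i$. In this copy, the elements outside $U$ are replaced by fresh elements private to $f_i'$. All colours are inherited from $\chi$.

Then $P$ is a candidate and maps to $(D,\chi)$, so it is not isomorphic to a member of $\mathcal P$. We add it to $\mathcal P$. Since there are finitely many candidates, the process terminates.

For (1), take a tree decomposition of $H$. Each $e_i$ is a clique and so lies in a bag. Attach $\mathrm{el}(f_i')$ to that bag as a new leaf.

For (2), take an instance of $\mathrm{Join}(P)$. Let $L_i$ consist of the restrictions to $e_i$ of the members of $L_{f_i'}$, keeping only those that satisfy $L_f$ for every fact $f$ with $\mathrm{el}(f)\subseteq e_i$. The instance has a solution if and only if some $g\colon U\to V$ satisfies $g|_{e_i}\in L_i$ for all $i$.

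Let $X$ consist of the empty function and all restrictions of members of the $L_i$. Since $e_i$ is maximal, the cells with domain $e_i$ are exactly the members of $L_i$. By Lemma 5, the instance has a solution if and only if $E[X]\models\Pi$. The frame is fixed, so the $L_i$ and $E[X]$ can be computed in linear time using radix sort. ∎

For an OMQ $Q$, we write $Q^*$ for the result of applying Proposition 1 and Theorem 6.

## Case Study 1: Encodings by Grounding

A common way to specify an encoding is to write first-order clauses and instantiate them over the data. A clause with $k$ variables has $n^k$ instances over $n$ elements. In this section we determine the least possible $k$. We define the encodings, recall two combinatorial theorems, and then prove matching bounds.

### Clause Schemas

A *schema* is a finite set of first-order clauses without function symbols or constants. It may use the symbols of $\Sigma$, equality, an order symbol $<$, and auxiliary predicates of any arity. All of these may occur positively or negatively. In a *$k$-variable schema*, each clause has at most $k$ variables.

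To *ground* a schema over a linearly ordered database, instantiate its variables in all possible ways and evaluate the atoms over $\Sigma\cup\{=,<\}$. The ground auxiliary atoms remain as propositional variables. The schema *encodes* $Q$ if, for every database $D$ and every linear order on it, the grounding is unsatisfiable exactly when $D\models Q$.

### Classical Results

**Proposition 7** (Seymour and Thomas 1993). *Let $H$ be a graph with $\mathrm{tw}(H)\ge k$. One can choose a component $\beta(B)$ of $H-B$, for each set $B$ of at most $k$ vertices, so that any two chosen components intersect or are joined by an edge.*

Since $\beta(B)$ is connected, it follows that
$$B'\cap\beta(B)=\emptyset\quad\text{implies}\quad\beta(B)\subseteq\beta(B').\tag{1}$$

A *line* over an alphabet $A$ is a word $\lambda\in(A\cup\{\star\})^\ell$ that contains $\star$. Its *points* are the words obtained by replacing every $\star$ with the same letter of $A$.

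**Proposition 8** (Hales and Jewett 1963). *For every finite nonempty $A$ and every $c$, there is an $\ell$ such that every $c$-colouring of $A^\ell$ has a line whose points all have the same colour.*

### Results on the Number of Variables

We need a complex that has no solution, but in which every colouring with a given number of colours looks locally as if it came from one. We use the partite construction of Nešetřil and Rödl (1989). Hubička and Nešetřil (2019) prove general Ramsey theorems for forbidden homomorphisms. Here Proposition 7 gives a direct way to preserve unsolvability.

Let $H$ be a graph on $U$ and let $X$ be a complex on $U$. A function on $W\subseteq U$ is a *solution on $W$* if it restricts to a cell on every vertex and every edge of $H$ within $W$.

**Lemma 9.** *Let $\mathrm{tw}(H)\ge k\ge2$ and $c\ge1$. There is a complex $X$ with no solution on $U$ that has the following property. For every $c$-colouring of its cells, there are cells $s_B$ with domain $B$, for all $B\subseteq U$ with $|B|\le k$, such that $s_B|_{B'}$ and $s_{B'}$ have the same colour whenever $B'\subseteq B$.*

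*Proof.* Let $B$ and $B'$ range over subsets of $U$ of size at most $k$. All cells below have such domains. Take $\beta$ from Proposition 7. Call a complex *good* if

- (a) it has a cell with domain $B$ for every $B$;
- (b) every cell with domain $B$ extends to a solution on $U\setminus\beta(B)$;
- (c) it has no solution on $U$.

*The initial complex.* The values of $X_0$ are the sets $B$. Its cells are the constant functions with value $B$ and domain $B'\subseteq U\setminus\beta(B)$. Property (a) is clear, and (b) follows from (1).

For (c), a solution on $U$ would be constant on the connected set $\beta(\emptyset)$, say with value $B$. By (1), $\beta(B)\subseteq\beta(\emptyset)$. But no cell takes the value $B$ at a vertex of $\beta(B)$. So $X_0$ is good.

*One step.* Fix a good complex $X$ and a set $B$. Let $A$ be the set of cells with domain $B$, and take $\ell$ from Proposition 8. For a line $\lambda$ and a partial function $s$, define $\iota_\lambda s$ on $\mathrm{dom}(s)$ as follows:

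- for $u\notin B$, its value is the pair $(\lambda,s(u))$;
- for $u\in B$, its value is the $\ell$-tuple whose $i$-th entry is $s(u)$ if $\lambda_i=\star$, and $\lambda_i(u)$ otherwise.

The map $\iota_\lambda$ commutes with restriction. So the functions $\iota_\lambda s$, for all lines $\lambda$ and all $s\in X$, form a complex $Y$. It inherits (a) and (b).

Identify a word $w\in A^\ell$ with the cell $u\mapsto(w_1(u),\dots,w_\ell(u))$ of $Y$ with domain $B$. The points of $\lambda$ are then the cells $\iota_\lambda s$ with $s\in A$. Hence, for every $c$-colouring of $Y$, some $\iota_\lambda$ sends all cells with domain $B$ to cells of one colour.

To prove (c) for $Y$, suppose that $g$ is a solution on $U$. On each component $C$ of $H-B$, connectivity gives a single line $\lambda^C$ with $g(u)=(\lambda^C,v_u)$ for all $u\in C$. Choose a position $i$ at which $\lambda^{\beta(B)}$ has a star. Define $g'$ as follows:

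- for $u\in B$, let $g'(u)$ be the $i$-th entry of $g(u)$;
- on a component $C$ with $\lambda^C_i=\star$, let $g'(u)=v_u$;
- on any other component $C$, let $g'$ agree with a solution on $U\setminus\beta(B)$ that extends the cell $\lambda^C_i$.

The last choice is possible by (b), since such a component $C$ differs from $\beta(B)$.

Let $e$ be a vertex or an edge of $H$, and write $g|_e=\iota_\lambda s$ with $s\in X$. If $e\subseteq B$, then $g'|_e$ is $s$ or $\lambda_i|_e$. Otherwise $e$ meets some component $C$, lies within $C\cup B$, and $\lambda=\lambda^C$. If $\lambda_i=\star$, then $g'|_e=s$. If not, then $g'$ agrees with $\lambda_i$ on $e\cap B$, and so it agrees with the chosen extension on all of $e$. In every case $g'|_e$ is a cell of $X$. This contradicts (c) for $X$, so $Y$ is good.

*Iteration.* Perform one step for each $B$, obtaining good complexes $X_0,\dots,X_t$. Given a $c$-colouring of $X_t$, choose a map $\iota_\lambda\colon X_{t-1}\to X_t$ as above, pull the colouring back, and continue downwards. The composite $\iota\colon X_0\to X_t$ commutes with restriction, and the colour of $\iota s$ depends only on $\mathrm{dom}(s)$. Take $X=X_t$, and let $s_B$ be the image of any cell of $X_0$ with domain $B$. ∎

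**Theorem 10.** *For every OMQ $Q$ and every $k\ge r$, the following are equivalent.*

1. *Some $k$-variable schema encodes $Q$.*
2. *All patterns of $Q^*$ have treewidth less than $k$.*
3. $\mathrm{sw}(Q)<k$.

*Moreover, $\mathrm{sw}(Q)$ and an encoding schema with $\mathrm{sw}(Q)+1$ variables can be computed from $Q$.*

*Proof.* (2) implies (3) by definition.

*(3) implies (1).* This is the usual decomposition of rules (see, e.g., Morak and Woltran 2012). Take an equivalent program whose patterns have treewidth less than $k$. Introduce auxiliary predicates for the colours. Clauses with at most $r$ variables state that every element and every fact has a colour.

For each pattern, take a rooted tree decomposition with bags of size at most $k$. Give each node $z$ a predicate $M_z$ on the variables that it shares with its parent. Add a clause that derives $M_z$ from the atoms $M_{z'}$ of the children and from the facts and colours of the pattern within the bag. Finally, add $\neg M_{\mathrm{root}}$.

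From a satisfying assignment, choose one true colour for each element and fact. The resulting colouring is safe, because a match of a pattern would force $M_{\mathrm{root}}$. Conversely, a safe colouring satisfies the clauses if $M_z$ holds on exactly those tuples that extend to a match of the part of the pattern at and below $z$.

*(1) implies (2).* Let $\Phi$ be a $k$-variable schema that encodes $Q$, and suppose that a pattern of $Q^*$ has treewidth at least $k$. Since $k\ge r$, Theorem 6 gives a frame $(D,U,E,\pi)$ whose graph $H$ has treewidth at least $k$.

Let $c$ be the number of sets of ground auxiliary atoms over $\mathrm{el}(E)$, and take $X$ from Lemma 9. A function as in Lemma 5 would be a solution on $U$, after adjusting its values at isolated vertices of $H$. Hence $E[X]\not\models Q$.

Order $E$ arbitrarily, and order $E[X]$ lexicographically, comparing first components first. The grounding of $\Phi$ over $E[X]$ has a satisfying assignment $\alpha$. Colour each cell $s$ by the set of auxiliary atoms
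$$\{\,Z(\bar a)\;:\;B(\bar a)=\mathrm{dom}(s)\text{ and }\alpha\text{ satisfies }Z(\bar a^s)\,\},$$
and take the cells $s_B$ from Lemma 9. Define an assignment $\alpha'$ over $E$ by making $Z(\bar a)$ true exactly when $|B(\bar a)|\le k$ and $Z(\bar a)$ belongs to the colour of $s_{B(\bar a)}$.

Consider an instance of a clause over $E$, with variable values $\bar a$. We have $|B(\bar a)|\le k$, so we may put $s=s_{B(\bar a)}$. On the entries of $\bar a$, the map $a\mapsto a^s$ preserves and reflects equality, order and $\Sigma$-facts. It also carries the truth values of auxiliary atoms under $\alpha'$ to those under $\alpha$. Indeed, for any tuple $\bar b$ of entries of $\bar a$, the cells $s|_{B(\bar b)}$ and $s_{B(\bar b)}$ have the same colour.

Since $\alpha$ satisfies the instance at $\bar a^s$, the assignment $\alpha'$ satisfies the instance at $\bar a$. Thus the grounding over $E$ is satisfiable. This contradicts $E\models Q$.

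The last statement follows because $Q^*$ is computable. ∎

**Corollary 11.** *For an $\mathcal{ALCHI}$ OMQ $Q$, the number $\mathrm{sw}(Q)$ is the least $w\ge1$ such that $Q$ is equivalent to an $\mathcal{ALCHI}$ OMQ whose CQs have treewidth at most $w$.*

*Proof.* The program $Q^*$ is monadic, and its patterns have treewidth at most $\mathrm{sw}(Q)$. Read its colours as fresh concept names $A_1,\dots,A_c$ and its patterns as CQs. With the TBox $\{\top\sqsubseteq A_1\sqcup\dots\sqcup A_c\}$, this gives an equivalent OMQ.

For the converse, we give a version of Proposition 1 that preserves treewidth. Consider $(\mathcal T,\Sigma,q)$, where we may assume that $\mathcal T$ is satisfiable. The *type* of an element records which subconcepts of $\mathcal T$ and $q$, and which concept names of $\Sigma$, it satisfies. A *piece* $(p,Y)$ is a subquery $p$ of a CQ in $q$ with a set $Y$ of its variables. It *holds at $d$* if some match of $p$ sends all of $Y$ to $d$.

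A colour is a pair $(t,Z)$ such that some model of $\mathcal T$ has an element of type $t$ at which only pieces from $Z$ hold. There are two kinds of patterns.

- Single coloured facts whose types cannot occur on such a fact in any model of $\mathcal T$.
- Patterns obtained from a CQ $p$ in $q$ and a set $S$ of its role atoms. Let $p_1,\dots,p_j$ be the components left after deleting the atoms in $S$, and let $Y_i$ be the variables of $p_i$ that occur in $S$. Contract each $p_i$ to one element, with a colour containing $(p_i,Y_i)$. Replace each atom in $S$ by a $\Sigma$-fact, in either direction, that implies it through the role inclusions. We take all possible choices.

The Gaifman graph of a pattern of the second kind is a minor of that of $p$, so treewidth does not increase.

A countermodel yields a safe colouring: colour each individual by its type and the pieces that hold at it.

Conversely, given a safe colouring, attach to each individual a separate model witnessing its colour. Add the role assertions and their consequences under the role inclusions. No pattern of the first kind occurs, so by induction on concepts all types are unchanged. We thus obtain a model. A match of some $p$ in it would give a pattern of the second kind, with $S$ the set of atoms matched to added edges. Hence it is a countermodel. ∎

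### Interpretation of the Results

A schema may guess relations of any arity, and it need not resemble the ontology. By Theorem 10, this freedom never saves a variable, in the range $k\ge r$, over decomposing the patterns of $Q^*$. The bound also applies to rewritings into disjunctive Datalog, since their rules and the negated goal form a schema. The proof uses that an order is inherited by subsets, so it does not cover a built-in successor relation.

| variables per clause | does an encoding schema exist? |
|---|---|
| $r\le k\le\mathrm{sw}(Q)$ | no |
| $k>\mathrm{sw}(Q)$ | yes, and one is computable |

*Table 1: Encodings by grounding (Theorem 10).*

## Case Study 2: Arbitrary Encodings into UNSAT

We now let any algorithm produce the formula. We first compare single queries with their joins, and then turn to classes of queries.

### Classical Complexity Results

The *encoding exponent* $e(L)$ of a problem $L$ is the infimum of all $c\ge1$ such that $L$ has a many-one reduction to UNSAT running in time $O(n^c)$. For a fixed OMQ, $n$ is the size of the database.

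**Proposition 12** (Cook 1988; Gurevich and Shelah 1989). *For $c\ge1$, a problem solvable in nondeterministic time $O(n^c)$ reduces to SAT in time $n^{c+o(1)}$.*

### Parameterized Complexity Results

**Theorem 13.** *For every OMQ $Q$,*
$$e(Q)=\max\{\,e(\mathrm{Join}(P)) : P\text{ is a pattern of }Q^*\,\},$$
*where the empty maximum is $1$.*

*Proof.* The inequality $\ge$ follows from Theorem 6(2).

For the other inequality, let $c$ exceed the maximum. To certify $D\not\models Q$, guess a colouring of $D$ and treat each pattern $P$ of $Q^*$ as follows. If an element colour used in $P$ does not occur in the colouring, then $P$ has no match. Otherwise, list for each fact of $P$ its colour-preserving maps to facts of $D$. This is an instance of $\mathrm{Join}(P)$ of linear size, and it has a solution exactly when $P$ has a match. Apply the reduction to UNSAT, and guess a satisfying assignment of the resulting formula.

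This takes nondeterministic time $O(n^c)$. Proposition 12 gives $e(Q)\le c$. ∎

**Theorem 14.** *Let $\mathcal Q$ be a recursively enumerable class of OMQs whose data signatures have bounded arity. If $\mathcal Q$ has bounded semantic treewidth, then $\mathrm{Eval}(\mathcal Q)$ is in para-co-NP. Otherwise it is W[1]-hard, and so it is not in para-co-NP unless W[1] ⊆ para-co-NP.*

*Proof.* For the upper bound, compute the schema of Theorem 10 and ground it.

For the lower bound, we use the grid encoding of Grohe, Schwentick, and Segoufin (2001). Let $(G,k)$ be an instance of Clique with $G$ nonempty and $k\ge2$. The patterns of the programs $Q^*$ with $Q\in\mathcal Q$ have unbounded treewidth. By the excluded grid theorem (Robertson and Seymour 1986), the Gaifman graph of one such pattern $P$ has a $k\times k$ grid minor. We find $Q$, $P$ and branch sets for the minor by enumeration, in time depending only on $k$.

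We build an instance of $\mathrm{Join}(P)$ whose values are pairs of vertices of $G$. For a fact $f$, list all assignments to $\mathrm{el}(f)$ with these properties:

- an element of branch set $(i,j)$ receives a pair of equal vertices if $i=j$, and of adjacent vertices if $i\ne j$;
- elements in the same row agree on the first vertex;
- elements in the same column agree on the second vertex.

A clique $v_1,\dots,v_k$ gives a solution with value $(v_i,v_j)$ on branch set $(i,j)$. Conversely, rows and columns are connected, so a solution determines one vertex for each row and each column. The diagonal makes row $i$ and column $i$ agree, and the other branch sets make these vertices a clique.

Each list has at most $|G|^{2r}$ members, and $r$ is bounded. Theorem 6(2) completes the fpt-reduction. ∎

### Interpretation of the Results

Theorem 13 is unconditional and exact for every arity. Better encodings for the joins of $Q^*$ carry over to $Q$, and every encoding of $Q$ yields encodings of these joins with the same exponent. What remains unknown about $e(Q)$ is therefore a question about CQs without ontologies.

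| semantic treewidth of $\mathcal Q$ | complexity of $\mathrm{Eval}(\mathcal Q)$ |
|---|---|
| bounded | in para-co-NP |
| unbounded | W[1]-hard |

*Table 2: Recursively enumerable classes of bounded arity (Theorem 14).*

## Case Study 3: Encodings into SAT for $\mathcal{ALCHI}$

So far, a satisfying assignment has certified non-entailment. We now ask when it can certify entailment. We recall the connection with constraint satisfaction, and then show that tractable templates have small unsatisfiable subinstances, regardless of arity.

### Classical Complexity Results

Let $\mathcal S$ be a finite set of databases. Give each $S\in\mathcal S$ a relation symbol $R_S$ with one position per element of $S$. For a database $D$, let $D^\uparrow$ have the same elements and one $R_S$-fact for each homomorphism $S\to D$. For a database $J$ over the symbols $R_S$, let $J^\downarrow$ replace each $R_S$-fact by a copy of $S$ on its entries.

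A *template* is a finite structure $M$, and $\mathrm{CSP}(M)$ asks whether a given $J$ maps homomorphically to $M$. The *girth* of $J$ is the least number of facts on a cycle in its incidence multigraph.

**Proposition 15** (Feder and Vardi 1998; see Feier, Kuusisto, and Lutz 2019). *From a monadic program $\Pi$ one can compute a set $\mathcal S$, a number $g$ and finitely many templates with the following properties.*

1. *$D\models\Pi$ if and only if $D^\uparrow$ maps to no template.*
2. *If $J$ has girth above $g$, then $J^\downarrow\models\Pi$ if and only if $J$ maps to no template.*

**Proposition 16** (Kun 2013). *Fix a signature and numbers $g$ and $d$. In polynomial time, one can transform a structure into one of girth above $g$ that maps to exactly the same structures with at most $d$ elements.*

A *Siggers polymorphism* of $M$ is a homomorphism $s\colon M^4\to M$ satisfying $s(a,b,c,a)=s(b,a,b,c)$. If $M$ has none, then $\mathrm{CSP}(M)$ is NP-hard (Bulatov, Jeavons, and Krokhin 2005; see Bodirsky 2026 for this formulation). Otherwise it is in P (Bulatov 2017; Zhuk 2020).

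We use the following algorithm of Bodirsky (2026), which builds on work of Zhuk. Let $M$ have $d\ge2$ elements. For a prime $p\le d$, write $W\equiv_p W'$ if every word of length at most $\lfloor d/2\rfloor$ occurs equally often modulo $p$ as a scattered subword of $W$ and of $W'$. The classes of words over $\mathrm{el}(M)$ form a finite group $G_p$ under concatenation.

View each fact $C$ of $J$ as a constraint on its elements. The algorithm keeps a list $L(y)$ of values for each element $y$, initially $\mathrm{el}(M)$. A *peek* at $(x,b)$ temporarily sets $L(x)=\{b\}$ and enforces arc consistency. That is, it repeatedly removes values that have no supporting assignment in some constraint. This leaves value sets $V_y$, and sets $V_C$ of allowed assignments within them.

The peek *passes* if all these sets are nonempty and, for every prime $p\le d$, there are words $W_y$ over $V_y$ and $W_C$ over $V_C$ such that

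- all words have length $1$ modulo $p$, and
- for each element $y$ of $C$, the projection of $W_C$ to $y$ is $\equiv_p$-equivalent to $W_y$.

The algorithm deletes values whose peeks fail, until nothing changes. It rejects if a list becomes empty.

**Proposition 17** (Bodirsky 2026). *If $M$ has a Siggers polymorphism, this algorithm rejects exactly when $J$ does not map to $M$. It runs in time $\widetilde O(d^{O(d)}N^6)$, where $N$ is the combined bit length of $J$ and $M$.*

### Parameterized Complexity Results

The database $D^\uparrow$ can have $n^m$ facts, where $m$ depends on the query. So Proposition 17 cannot be applied to it in fpt-time. The next lemma shows that few of these facts are needed.

**Lemma 18.** *There is a computable $f$ with the following property. Let $M$ have $d\ge2$ elements and a Siggers polymorphism. If $J$ has $n$ elements and does not map to $M$, then some subdatabase of $J$ with at most $f(d)n^2$ facts does not map to $M$.*

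*Proof.* The rejecting run deletes at most $dn$ values. Consider the failed peek at $(x,b)$ behind one deletion. We select constraints that rule out every assignment $h$ that lies within the current lists and has $h(x)=b$.

First, for each value removed by arc consistency, select the constraint responsible. This gives at most $dn$ constraints. Every $h$ as above that satisfies them has $h(y)\in V_y$ for all $y$. If some $V_y$ is empty, we are done. Otherwise all $V_C$ are nonempty too, and the condition on words fails for some prime $p$.

For each constraint $C$, let $K_C\subseteq G_p^{\,n}$ consist of the tuples $(g_y)_y$ for which some word over $V_C$ projects into the class $g_y$ at every element $y$ of $C$. This set contains the identity and is closed under multiplication, so it is a subgroup. A proper subgroup has index at least two. Hence the intersection $K$ of all $K_C$ is already the intersection of at most $n\log_2|G_p|$ of them. Select these constraints too.

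Suppose that $h$ satisfies all selected constraints. The tuple of one-letter words $(h(y))_y$ represents an element of each selected $K_C$, and hence of $K$. So every constraint $C$ has a word $W_C$ whose projections are equivalent to the words $W_y=h(y)$. Comparing letter counts shows that $W_C$ has length $1$ modulo $p$. The condition on words therefore holds for $p$, a contradiction.

Now take all constraints selected during the run. By induction, an assignment satisfying them stays within the lists throughout. One list becomes empty, so there is no such assignment. We selected at most $dn\,(dn+n\max_p\log_2|G_p|)$ constraints. ∎

**Theorem 19.** *Let $\mathcal Q$ be a class of $\mathcal{ALCHI}$ OMQs. If no member of $\mathcal Q$ is co-NP-hard in data complexity, then $\mathrm{Eval}(\mathcal Q)$ is in para-NP. Consequently, unless NP = co-NP, $\mathrm{Eval}(\mathcal Q)$ is in para-NP if and only if every member has polynomial-time data complexity.*

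*Proof.* Given $Q$, compute $\mathcal S$ and the templates by Propositions 1 and 15. By adding isolated elements, we may assume that each template has at least two elements. Discard templates that map to another one, one at a time.

For a remaining template $M$, a database $J$ maps to $M$ if and only if the disjoint union $J\uplus M$ maps to some template. By Propositions 16 and 15(2), $\mathrm{CSP}(M)$ therefore reduces to the complement of $Q$. If $Q$ is not co-NP-hard, then every remaining template has a Siggers polymorphism.

Let $D$ have $n$ elements. For each template $M$, with $d$ elements, guess at most $f(d)n^2$ facts of $D^\uparrow$. Verify each of them by checking the corresponding homomorphism $S\to D$. Use Proposition 17 to test whether the guessed subdatabase maps to $M$. Accept if the answer is negative for every template.

This takes nondeterministic fpt-time. By Lemma 18 and Proposition 15(1), some run accepts exactly when $D\models Q$.

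For the last statement, assume NP ≠ co-NP. By Proposition 15(1), each $Q$ whose templates have Siggers polymorphisms is in P. So each $Q$ is either in P or co-NP-hard, and not both. If $\mathrm{Eval}(\mathcal Q)$ is in para-NP, then every member is in NP, and hence none is co-NP-hard. ∎

### Interpretation of the Results

The two polarities are controlled by different properties. Certifying non-entailment depends only on semantic treewidth, and certifying entailment depends only on data complexity. Non-3-colourability admits only the first kind of fpt-encoding, and the class of clique queries admits only the second, under the assumption of Table 3.

| | all members in P | some member co-NP-hard |
|---|---|---|
| **bounded semantic treewidth** | para-NP and para-co-NP | para-co-NP only |
| **unbounded semantic treewidth** | para-NP only | neither |

*Table 3: Recursively enumerable classes of $\mathcal{ALCHI}$ OMQs (Theorems 14 and 19). The table assumes W[1] ⊄ para-co-NP, which implies NP ≠ co-NP.*

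## Directions for Future Research

We compute $Q^*$ by exhaustive search and give no bound on the time this takes. The complexity of computing semantic treewidth is left open. So is the extension of Theorem 19 to guarded negation ontologies.

We have treated Boolean queries without transitive roles, nominals or number restrictions. Transitivity leads to patterns of unbounded size, so the rank argument of Lemma 3 would need a replacement. Number restrictions are not preserved by the construction $E[X]$. Finally, one can ask which classes in the last cell of Table 3 can be solved in fpt-time with many calls to a SAT solver.

## Conclusion

Every Boolean OMQ over $\mathcal{ALCHI}$ or the guarded negation fragment, as defined here, can be rewritten using only joins that it simulates in linear time. These joins determine its encoding exponent and, from the data arity upwards, the exact number of variables in a clause schema. For recursively enumerable classes over $\mathcal{ALCHI}$, and assuming W[1] ⊄ para-co-NP, we obtained a complete classification of fpt-encodings in both polarities.
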